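\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Sharp and Oracle-Efficient Rates for\\ Agnostic Bandit PAC Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiclass PAC learning with bandit feedback for an arbitrary class with $K$ labels, Natarajan dimension $d_N$ and bandit DS dimension $B$. When the best hypothesis has error at most $\eta$, we show that the worst-case sample complexity over such classes is
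\[
\widetilde\Theta\left(\frac{(\eta+\eps)d_N}{\eps^2}+\min\left\{\frac{(\eta+\eps)B}{\eps^2},\ \frac{Kd_N}{\eps}\right\}\right).
\]
This can be $1/\eps$ times larger than the realizable bandit rate and the agnostic full-information rate combined. The upper bound is attained by a proper learner that runs in polynomial time given an ERM oracle. Previous learners of this kind paid an additive $K^7$, even for finite classes. For every individual class, the same algorithm is also optimal, up to logarithms, at estimating the errors of all hypotheses simultaneously, and we characterize that problem by a new dimension. In contrast, we prove that no dimension witnessed on a small shattered set determines the complexity of learning class by class. The algorithm mixes its data with randomly labeled decoys, which lets it discard labels with far fewer examples than ERM needs in order to generalize.
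\end{abstract}

\section{Introduction}

In bandit multiclass classification (Kakade et al., 2008), a learner assigns one of $K$ labels to each instance and is told only whether it was right. A system that routes support tickets is an example: when a ticket bounces, the system learns that it chose the wrong department, but not which department was the right one. In the PAC version of the problem (Daniely et al., 2011), examples are i.i.d., and the goal is a classifier whose error is within $\eps$ of the best in a class $\cH$.

Uniform exploration solves this problem in $\tO(Kd_N/\eps^2)$ rounds, where $d_N$ is the Natarajan dimension. Erez et al.\ (2024b) discovered that the factor $K$ can be removed from the leading term. Their algorithm uses $\tO((K^9+1/\eps^2)d_N)$ rounds, and for finite classes it is efficient given an empirical risk minimization (ERM) oracle. Erez and Koren (2025) reduced $K^9$ to $K^7$. Erez et al.\ (2026) then obtained $\tO((K/\eps+1/\eps^2)d_N)$, which is the best possible bound in terms of $K$ and $d_N$. Their algorithms need more than ERM: the faster one runs multiplicative weights over the whole class.

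The product $Kd_N$ can badly overstate the difficulty of a class. In the realizable case, Hanneke et al.\ (2026b) showed that the sample complexity of every non-trivial class is $\widetilde\Theta(B/\eps)$, where $B$ is the \emph{bandit DS dimension}. This dimension can be as small as $O(K+d_N)$. Under full information, the agnostic rate is the realizable rate plus $d_N/\eps^2$, up to logarithms (Cohen et al., 2025; Pabbaraju, 2026). These results suggest two questions.
\begin{enumerate}
\item[(1)] \emph{What does noise cost under bandit feedback? Is the agnostic rate $\widetilde\Theta(B/\eps+d_N/\eps^2)$?}
\item[(2)] \emph{Is an ERM oracle enough to reach the optimal rate in polynomial time?}
\end{enumerate}
The second question was posed by Erez et al.\ (2024b). We show that the formula in the first question is false, find the correct worst-case rate, and attain it with an ERM oracle.

\subsection{Summary of contributions}

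\begin{enumerate}
\item[(i)] For every class and every noise level $\eta\in[0,1]$, we give a proper, oracle-efficient learner with sample complexity
\begin{equation}\label{eq:rate}
\tO\left(\frac{(\eta+\eps)d_N}{\eps^2}+\min\left\{\frac{(\eta+\eps)B}{\eps^2},\ \frac{Kd_N}{\eps}\right\}\right)
\end{equation}
(Theorem~\ref{thm:main}). This makes the multiclass rates of both Erez et al.\ (2026) and Hanneke et al.\ (2026b) efficiently attainable. It can also be polynomially smaller than the former. For constant $\eps$ and $K\approx d_N\approx B$, it is $\tO(B)$ in place of $\tO(B^2)$.

\item[(ii)] The rate \eqref{eq:rate} is optimal up to logarithms, jointly in $K,d_N,B,\eta$ and $\eps$, even among improper and inefficient learners (Theorem~\ref{thm:lower}). In particular, some classes with $B/\eps+d_N/\eps^2=\tO(\eps^{-3})$ require $\Omega(\eps^{-4})$ rounds.

\item[(iii)] For \emph{every} class, we determine up to logarithms how accurately the errors of all its hypotheses can be estimated from $T$ bandit rounds (Theorem~\ref{thm:est}). The answer is given by a new \emph{fitting dimension}, and our algorithm attains it.

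\item[(iv)] No dimension of the usual shattering type characterizes learning class by class. A class can be $\widetilde\Omega(1/\eps)$ times harder to learn than each of its restrictions to $\tO(\log|\cH|)$ points (Theorem~\ref{thm:local}).
\end{enumerate}

Dividing \eqref{eq:rate} by the full-information rate shows that the worst-case price of bandit feedback is $\widetilde\Theta(1+\min\{B/d_N,\,K\eps/(\eta+\eps)\})$. This interpolates between the price $K$ of the realizable case and the constant price found by Erez et al.\ (2024b).

Two limitations remain. For an individual class, our bounds locate the complexity of learning only within a factor $\tO(1+\eta/\eps)$, and Section~\ref{sec:lower} shows that for $\eta=1$ both ends of this range occur. Also, we do not optimize logarithms: $\tO$ hides factors polylogarithmic in $K,d_N,1/\eps$ and $1/\delta$.

\subsection{Additional related work}

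\paragraph{Learning with partial feedback.} The online problem was studied by Daniely and Helbertal (2013) and Erez et al.\ (2024a). In the realizable PAC model, Zhang et al.\ (2026) examine the dependence on $\delta$, and Hutton et al.\ (2026) consider general subset queries. Hanneke et al.\ (2026c) characterize learnability when several labels may be correct.

\paragraph{Sources of our techniques.} Repeatedly shortening lists of labels is the strategy of Hanneke et al.\ (2026b). Asking a list to retain the examples on which a hypothesis is correct comes from Cohen et al.\ (2025). Exploring first and then estimating with low variance follows Erez et al.\ (2024b). We also use the Sauer lemma of Hanneke et al.\ (2026a).

The new algorithmic step is the way lists are shortened. Its test for a label has the form of a conformal predictor (Vovk et al., 2005). Randomly labeled data have been used before to turn refuters into learners (Vadhan, 2017; Kothari and Livni, 2018), to certify generalization (Garg et al., 2021), and in oracle-efficient contextual bandits (Rakhlin and Sridharan, 2016).

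\section{Problem Setup}

\paragraph{Bandit PAC learning.} Let $\Y=[K]$ and $\cH\subseteq\Y^\X$. We take $\X$ countable to avoid questions of measurability. In each round, a pair $(x,y)$ is drawn from an unknown distribution $\D$. The learner sees $x$, predicts $\hat y$, and observes $\ind{\hat y=y}$. We write $P$ for the marginal of $\D$ on $\X$.

We identify a classifier with its graph in $\X\times\Y$. Its accuracy is thus $\D(h)$, and its error is $\err(h)=1-\D(h)$. The distribution has \emph{noise level} $\eta$ if $\inf_{h\in\cH}\err(h)\le\eta$. Let $m_\cH(\eps,\delta,\eta)$ be the least number of rounds in which some learner, for all such $\D$, outputs $\hat h$ with $\err(\hat h)\le\inf_{h\in\cH}\err(h)+\eps$ with probability at least $1-\delta$. The realizable case is $\eta=0$ and the agnostic case is $\eta=1$.

\paragraph{ERM oracle.} Given a finite multiset of labeled examples, the oracle returns a hypothesis in $\cH$ containing as many of them as possible. Ties are broken by an arbitrary fixed rule. We present examples in a canonical order, so the answer depends only on the multiset. Oracle calls and evaluations of hypotheses take unit time.

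\paragraph{Dimensions.} The Natarajan dimension $d_N$ is the largest number of points on which $\cH$ contains a product of two-element label sets. We assume $1\le d_N<\infty$. On any $s$ points, $\cH$ has at most
\begin{equation}\label{eq:nat}
\textstyle\sum_{i\le d_N}\binom si\binom K2^i\le(1+sK)^{2d_N}
\end{equation}
labelings (Haussler and Long, 1995).

Two vectors are \emph{$i$-neighbors} if they differ exactly in coordinate $i$. A \emph{pseudo-box} on distinct points $x_1,\dots,x_s$ is a nonempty set $W\subseteq\cH|_{x_1,\dots,x_s}$ in which, for each $i$, every vector has at least $N_i\ge1$ $i$-neighbors. The bandit DS dimension $B$ is the largest $\sum_iN_i$ over pseudo-boxes. With $\cH(x)=\{h(x):h\in\cH\}$, we have $|\cH(x)|\le B+1$ and $d_N\le B$.

Our dimension measures how many random labels a few hypotheses can fit together. For a multiset $S$, let $\cov_j(S)$ be the largest number of its examples contained in a union of $j$ hypotheses.

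\begin{defn}[Fitting dimension]
A \emph{spread sample} of size $M\ge1$ and width $w$ is a random sequence $S=(x_i,y_i)_{i\le M}$. The $x_i$ are fixed and may repeat. The $y_i$ are independent, and each is uniform on a fixed set of at least $w$ labels. For $k\ge1$, let $F_k$ be the supremum of $wM/j$ over spread samples and integers $1\le j\le k$ such that
\[
w\ge2^{11}j\qquad\text{and}\qquad\E\cov_j(S)\ge M/128 .
\]
If there are none, $F_k=0$.
\end{defn}

Since $\cov_j(S)\le M$, every spread sample with $w\ge2^{11}j$ and $j\le k$ satisfies
\begin{equation}\label{eq:fit}
\E\cov_j(S)\le M/128+jF_k/w .
\end{equation}
Taking $M=j=1$ shows that $F_k\ge|\cH(x)|$ whenever $|\cH(x)|\ge2^{11}$.

\paragraph{Lists and probes.} A \emph{list} is a set $U\subseteq\X\times\Y$, with sections $U(x)=\{y:(x,y)\in U\}$. Suppose $|U(x)|\le L$ for all $x$. A \emph{probe} of $(U,L)$ is a round in which we select each $y\in U(x)$ with probability $1/L$, and no label with the remaining probability. We predict the selected label, or an arbitrary one if none was selected. The probe returns $(x,y)$ if a label $y$ was selected and is correct, and returns $\bot$ otherwise. Its output $Z$ satisfies
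\begin{equation}\label{eq:probe}
\Pr[Z\in E]=\D(E\cap U)/L\qquad\text{for all }E\subseteq\X\times\Y .
\end{equation}
A \emph{decoy probe with bias $p$} is the same, except that the feedback is replaced by an independent coin that reports ``correct'' with probability $p$.

\section{Algorithm and Analysis}\label{sec:alg}

Our main result is the following guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2)$ and $\eta\in[0,1]$. With the parameters \eqref{eq:params}, Algorithm~\ref{alg:main} uses
\[
\tO\left(\frac{(\eta+\eps)d_N}{\eps^2}+\frac{F_k}{\eps}\right)\text{ rounds,}\qquad\text{where}\quad k=O\left(\Big(1+\frac\eta\eps\Big)\log^2\frac K\eps\right).
\]
This number is at most \eqref{eq:rate}. For every $\D$ of noise level $\eta$, with probability at least $1-\delta$, the output $\hat h\in\cH$ satisfies $\err(\hat h)\le\inf_{h\in\cH}\err(h)+\eps$. If $\eta=1$, then on the same event the estimates satisfy $\sup_{h\in\cH}|\widehat R(h)-\D(h)|\le\eps$. The running time, including oracle calls, is polynomial in $K$, $d_N$, $1/\eps$ and $\log(1/\delta)$.
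\end{theorem}

The \emph{levels} are the powers of two from $L_0=2^{13}$ up to $L_{\max}$, the least power of two that is at least $\max\{K,L_0\}$. Let $I$ be their number. Let $\xi=2^{-J}$, where $J\ge2$ is the least integer with $IJ\xi\le c\eps$, for a small absolute constant $c>0$. Put
\begin{equation}\label{eq:params}
\begin{gathered}
\bar\eta=\min\{1,\eta+\eps\},\qquad\gamma_L=\max\{\xi,\ 2^{20}\bar\eta/L\},\qquad k=2+\lfloor128\bar\eta/\xi\rfloor,\\
\delta'=\frac{\delta}{2IJ},\qquad r=\Big\lceil8\ln\frac{4K}{\xi\delta'}\Big\rceil,\qquad n\ge\max\Big\{\frac{2^{16}F_k}{\xi},\ \frac{\bar\eta\,\Gamma}{\xi^2}\Big\},
\end{gathered}
\end{equation}
where $\Gamma=2d_N\ln(1+2nK)+\ln(16/\delta')$. The theorem refers to the least such $n$. Correctness holds for any such $n$, so upper bounds on the dimensions suffice to run the algorithm.

\begin{algorithm}[ht]
\caption{Bandit PAC learning with decoys}\label{alg:main}
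\begin{algorithmic}
\STATE \textbf{Phase 1.} Set $\mu(x)\leftarrow\cH(x)$ for all $x$.
\FOR{$L=L_{\max},L_{\max}/2,\dots,2L_0$}
\STATE For $\alpha=1,1/2,\dots,2\xi$ in turn, set $\mu\leftarrow\textsc{Prune}(\mu,L,\alpha)$.
\STATE Set $\mu(x)\leftarrow\emptyset$ wherever $|\mu(x)|>L/2$.
\STATE Let $U_L$ be the set of all pairs removed from $\mu$ at this level.
\ENDFOR
\STATE Set $U_{L_0}\leftarrow\mu$.
\STATE \textbf{Phase 2.} For each level $L\le2^{20}\bar\eta/\xi$, make $n$ probes of $(U_L,L)$. Let $\widehat D_L(E)$ be $L/n$ times the number of their outputs that lie in $E$.
\STATE Return $\hat h\in\cH$ maximizing $\widehat R(h)=\sum_L\widehat D_L(h)$, where the sum is over these levels.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of algorithmic ideas}

\paragraph{Shrinking lists.} With lists of size $L$, one labeled example costs about $L$ rounds. Phase~1 halves the lists repeatedly. At level $L$, the removed pairs contribute only $\tO(\bar\eta/L+\xi)$ to the accuracy of any hypothesis. Probing them with importance weight $L$ therefore has variance $\tO(\bar\eta)$ at the lower levels, and the higher levels can be ignored.

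\paragraph{Why ERM seems not to help.} At the high levels we may have far fewer than $d_N$ labeled examples, so an empirical risk minimizer need not generalize at all. For this reason, Phase~1 never uses a fitted hypothesis to predict. To decide whether to keep $(x,y)$, it adds this pair to the data, greedily covers the data by hypotheses, and checks whether the pair was covered. A true example is exchangeable with the training examples. Each hypothesis has few uncovered training examples, so it loses little accuracy.

\paragraph{Decoys.} On its own, this test might accept every label. We therefore also put randomly labeled examples in the data. A random candidate label is exchangeable with these decoys, so the fraction of labels accepted equals the fraction of decoys covered. That fraction is small once the sample exceeds what the fitting dimension allows.

\subsection{Pruning with decoys}

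The routine $\textsc{Greedy}(S,\theta)$ calls the oracle on the remaining examples of $S$. If the returned hypothesis contains at least $\theta$ of them, the routine deletes those examples and repeats. Otherwise it stops. Its run depends only on the multiset $S$, and identical examples are deleted together.

\begin{algorithm}[ht]
\caption{$\textsc{Prune}(\mu,L,\alpha)$}
\begin{algorithmic}
\STATE Let $A=\{x:|\mu(x)|>L/2\}$, \ $U=\mu\cap(A\times\Y)$, \ $\sigma=\min\{\alpha,\bar\eta\}$, \ $\theta=\gamma_Ln/L$.
\FOR{$t=1,\dots,r$}
\STATE Make $n-1$ probes of $(U,L)$, and $n-1$ decoy probes of $(U,L)$ with bias $\sigma/(\alpha L)$.
\STATE Let $S_t$ be the multiset of all their outputs other than $\bot$.
\STATE Trial $t$ \emph{accepts} a pair $z$ if $\textsc{Greedy}(S_t+\{z\},\theta)$ deletes $z$.
\ENDFOR
\STATE Return $\mu$ without the pairs of $U$ that are accepted by fewer than $r/2$ trials.
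\end{algorithmic}
\end{algorithm}

Lists are represented implicitly. We store the multisets $S_t$ and compute $\mu(x)$ when $x$ arrives.

\begin{lemma}\label{lem:prune}
Let $L\ge2L_0$ be a level and let $\xi\le\alpha\le1$. Suppose that $\mu(x)\subseteq\cH(x)$ and $|\mu(x)|\le L$ for all $x$, and that $P(A)\le\alpha$. With probability at least $1-\delta'$, the list $\mu'=\textsc{Prune}(\mu,L,\alpha)$ satisfies
\[
\sup_{h\in\cH}\D\big(h\cap(\mu\setminus\mu')\big)\le5\gamma_L
\qquad\text{and}\qquad P\{x:|\mu'(x)|>L/2\}\le\alpha/2 .
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $A=\emptyset$. Otherwise some $|\cH(x)|$ exceeds $L/2$, so $F_k>L/2$ and $\theta\ge\xi n/L\ge1$. Consider one trial, with real outputs $Z_1,\dots,Z_{n-1}$ and decoy outputs $Z'_1,\dots,Z'_{n-1}$. For $z\in U$, let $a(z)$ be the probability that the trial accepts $z$.

\emph{Step 1: true examples are accepted.} Fix $h\in\cH$, and add an independent real output $Z_n$ to the data. When \textsc{Greedy} stops, $h$ contains fewer than $\theta$ of the remaining examples. By exchangeability of $Z_1,\dots,Z_n$, the probability that $Z_n$ lies in $h$ and is not deleted is at most $\theta/n$. By \eqref{eq:probe},
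\begin{equation}\label{eq:real}
\E_{z\sim\D}\big[\ind{z\in h\cap U}(1-a(z))\big]\le L\theta/n=\gamma_L .
\end{equation}

\emph{Step 2: random labels are rejected.} Add instead an independent decoy output $Z'_n$. Choose $h^\star\in\cH$ with $\err(h^\star)\le\bar\eta$, and put $M=\sigma n/L$. A decoy output differs from $\bot$ with probability at most $\sigma/L$. A real output is a pair outside $h^\star$ with probability at most $\sigma/L$. Let $N$ count the outputs of these two kinds, and let $N_0$ be the same count without $Z'_n$. Since $\E N_0\le2M$, we have $\Pr[N_0>128M]\le1/64$.

The first hypothesis chosen by \textsc{Greedy} contains at least as many examples as $h^\star$, so it leaves at most $N$ examples. Hence at most $1+N/\theta$ hypotheses are used for deletions. If $N\le128M+1$, their number is at most
\[
j:=2+\lfloor128\sigma/\gamma_L\rfloor .
\]
Now $N_0$ is independent of $Z'_n$, and the event $N\le128M+1$ is symmetric in the decoys. Exchangeability of $Z'_1,\dots,Z'_n$ therefore gives
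\[
\Pr[Z'_n\text{ is deleted}]\le\frac{\sigma}{64L}+\frac1n\,\E\cov_j(S'),
\]
where $S'$ consists of those $Z'_1,\dots,Z'_n$ that differ from $\bot$.

Conditionally on its size and instances, $S'$ is empty or a spread sample of width $L/2$. The parameters ensure that
\[
j\le k,\qquad j\le2+L/2^{13}\le(L/2)/2^{11},\qquad j\le130\sigma/\xi .
\]
So \eqref{eq:fit} applies, and with $n\ge2^{16}F_k/\xi$ it yields
\[
\E\cov_j(S')\le\frac M{128}+\frac{260\,\sigma F_k}{\xi L}\le\frac M{64}.
\]
Thus $Z'_n$ is deleted with probability at most $\sigma/(32L)$. By the definition of a decoy probe, this probability equals $\frac{\sigma}{\alpha L^2}\E_x\sum_{y\in U(x)}a(x,y)$. Hence
\begin{equation}\label{eq:decoy}
\E_x\sum_{y\in U(x)}a(x,y)\le\alpha L/32 .
\end{equation}

\emph{Step 3: voting.} Call $x$ \emph{bad} if some $y\in U(x)$ is removed although $a(x,y)\ge3/4$, or is kept although $a(x,y)\le1/4$. By Hoeffding's inequality, a fixed $x$ is bad with probability at most $Ke^{-r/8}\le\xi\delta'/4$. So with probability at least $1-\delta'$, the bad instances have mass at most $\xi/4$. This event does not refer to any particular hypothesis.

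On this event, \eqref{eq:real} shows that the removed pairs in any $h\in\cH$ have mass at most $\xi/4+4\gamma_L\le5\gamma_L$. If $x$ is not bad and keeps more than $L/2$ labels, then $\sum_{y\in U(x)}a(x,y)>L/8$. By \eqref{eq:decoy}, such instances have mass at most $\alpha/4$. Finally, $\alpha/4+\xi/4\le\alpha/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma, proved in Appendix~\ref{app:fit}, relates the fitting dimension to the known ones.

\begin{lemma}\label{lem:dims}
For every $k\ge1$, $F_k=O\big(\min\{kB,\,Kd_N\}\log(2kKd_N)\big)$.
\end{lemma}

We also use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section~5). Suppose a family of events has at most $G$ traces on any $2n$ points, and $\Gamma\ge\ln(8G/\delta')$. Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Then, with probability at least $1-\delta'$, every $E$ in the family satisfies
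\begin{equation}\label{eq:vc}
|Q_n(E)-Q(E)|=O\Big(\sqrt{Q(E)\Gamma/n}+\Gamma/n\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each call to \textsc{Prune} uses fresh rounds, so Lemma~\ref{lem:prune} applies conditionally on the past. Suppose all the calls succeed. At each level, the mass of $A$ then starts at most $1$ and ends at most $\xi$. Therefore, for every level $L>L_0$,
\begin{equation}\label{eq:levels}
\sup_{h\in\cH}\D(h\cap U_L)\le5J\gamma_L+\xi\le6J\gamma_L .
\end{equation}
The sets $U_L$, including $U_{L_0}$, satisfy $|U_L(x)|\le L$ and partition the initial list. Hence $\D(h)=\sum_L\D(h\cap U_L)$ for all $h\in\cH$.

For each level probed in Phase~2, apply \eqref{eq:vc} to the hypotheses and their complements in $\X\times\Y$. By \eqref{eq:nat}, our choice of $\Gamma$ is admissible. The total failure probability of the two phases is at most $(IJ+I)\delta'\le\delta$. Using \eqref{eq:probe} and $\Gamma/n\le\xi^2/\bar\eta$, we get for all such events $E$
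\begin{equation}\label{eq:dev}
|\widehat D_L(E)-\D(E\cap U_L)|=O\Big(\xi\sqrt{L\,\D(E\cap U_L)/\bar\eta}+L\xi^2/\bar\eta\Big).
\end{equation}
There are three kinds of levels.
\begin{itemize}
\item A level that is not probed has $\gamma_L=\xi$. By \eqref{eq:levels}, it contributes at most $6J\xi$ to $\D(h)$.
\item A probed level $L>L_0$ has $L\gamma_L=2^{20}\bar\eta$ and $L\xi\le2^{20}\bar\eta$. By \eqref{eq:levels} and \eqref{eq:dev}, its contribution is estimated within $O(\sqrt J\xi)$.
\item At level $L_0$, we apply \eqref{eq:dev} to the complement of $h$, whose mass is $\err(h)$. The deviation is $O(\xi+\xi\err(h)/\bar\eta)$.
\end{itemize}
Let $b=\widehat D_{L_0}(\X\times\Y)-\D(U_{L_0})$, which does not depend on $h$. Summing over levels gives, for an absolute constant $C$ and all $h\in\cH$,
\[
|\widehat R(h)-\D(h)-b|\le C\xi\big(IJ+\err(h)/\bar\eta\big).
\]
Let $\Delta=\err(\hat h)-\inf_{h\in\cH}\err(h)$, so that $\err(\hat h)\le\bar\eta+\Delta$. Compare $\hat h$ with hypotheses whose errors approach the infimum. Since $\bar\eta\ge\eps$, for small enough $c$ we obtain
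\[
\Delta\le C\xi\big(2IJ+2+\Delta/\bar\eta\big)\le\eps/2+\Delta/2 .
\]
Thus $\Delta\le\eps$. If $\eta=1$, we apply \eqref{eq:dev} at level $L_0$ to $h$ itself, and get $|\widehat R(h)-\D(h)|=O(IJ\xi)\le\eps$.

The algorithm uses at most $(2rJ+1)In$ rounds, which is the first bound of the theorem. Lemma~\ref{lem:dims} turns it into \eqref{eq:rate}.

It remains to bound the running time. Computing $\cH(x)$ takes $K$ oracle calls. Replaying all earlier pruning steps at $x$ takes at most $IJKr$ runs of \textsc{Greedy} on stored data, each with at most $2n$ calls. The final maximization is a single call, in which each output from level $L$ appears $L$ times. By Lemma~\ref{lem:dims}, all these quantities are polynomially bounded.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Noise can imitate many parts of a class at once, and the learner may have to investigate all of them. The next theorem shows that the resulting cost is the one in \eqref{eq:rate}.

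\begin{theorem}\label{thm:lower}
Let $K\ge2$, $d\ge1$ and $b$ be integers with $\max\{K,2d\}\le b\le Kd$. Let $0<\eps\le1/32$ and $\eta\in[0,1]$. There is a finite class on $K$ labels with $d\le d_N=O(d\log(Kd/\eps))$ and $B=O(b\log(Kd/\eps))$ such that
\[
m_\cH(\eps,1/4,\eta)=\Omega\left(\min\left\{\frac{(\eta+\eps)b}{\eps^2},\ \frac{Kd}{\eps}\right\}\right).
\]
\end{theorem}

For a small constant $\delta$, the other term of \eqref{eq:rate}, namely $(\eta+\eps)d_N/\eps^2$, is necessary already under full information (Devroye et al., 1996, Chapter~14). So \eqref{eq:rate} is tight up to logarithms. The example in contribution (ii) has $\eta=1$, $d\approx1/\eps$ and $b=K\approx1/\eps^2$.

Other classes with the same parameters are easier. Take all functions on $d+1$ points, with $K$ labels allowed at the first point and $\lfloor b/d\rfloor$ at the others. Applying Theorem~\ref{thm:main} to the two parts separately gives the agnostic rate $\tO(b/\eps+d/\eps^2)$.

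\begin{proof}
\emph{The class.} Let $\ell\ge2$ be the largest power of two not exceeding $b/d$, and let
\[
k=\min\big\{\lfloor K/\ell\rfloor,\ 1+\lfloor\eta/(32\eps)\rfloor\big\},\qquad\alpha=16k\eps\le1 .
\]
It suffices to show that $T\le k\ell d/(320\eps)$ rounds are not enough. Let $q$ be the least power of two that is at least $(k\ell d/\eps)^2$. Let $\phi:\mathbb F_q\to[\ell]$ have fibers of equal size. The domain is $\mathbb F_q\cup\{x_0\}$, and we use the labels $[k]\times[\ell]$. We call $\{j\}\times[\ell]$ \emph{block} $j$. For $j\in[k]$ and a polynomial $f$ over $\mathbb F_q$ of degree less than $10d$, define
\[
h_{j,f}(x_0)=(1,1),\qquad h_{j,f}(x)=(j,\phi(f(x)))\quad\text{for }x\in\mathbb F_q .
\]
By interpolation, $d_N\ge10d$. Also $d_N\le\log_2|\cH|=O(d\log q)$.

No pseudo-box uses $x_0$. A pseudo-box on one point has $N_1<k\ell\le b$. In a pseudo-box on $s\ge2$ points, neighbors agree somewhere and so use the same block, which gives $N_i<\ell$. By induction on $s$, a pseudo-box on $s$ points has at least $2^s$ vectors. Therefore $B\le\max\{b,\ell\log_2|\cH|\}$.

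\emph{The distributions.} Under $\D_0$, the example is $(x_0,(1,1))$ with probability $1-\alpha$. Otherwise $x\in\mathbb F_q$ and $y\in[k]\times[\ell]$ are uniform and independent. The distribution $\D_{j,f}$ is the same, except that a label in block $j$ is replaced by $h_{j,f}(x)$. Under $\D_{j,f}$ we have $\err(h_{j,f})=16\eps(k-1)\le\eta$.

At $x\in\mathbb F_q$, the label $h_{j,f}(x)$ has probability $1/k$, and every other label has probability at most $p=1/(k\ell)$. Hence every classifier $g$ satisfies
\begin{equation}\label{eq:excess}
\err(g)-\err(h_{j,f})\ge8\eps\Pr_{x\sim\mathbb F_q}[g(x)\ne h_{j,f}(x)] .
\end{equation}

\emph{A neglected block.} Run the learner under $\D_0$, and then draw a uniform test point $x\in\mathbb F_q$. Let $N_j$ count the rounds with an instance in $\mathbb F_q$ and a prediction in block $j$. Let $V_j$ count the correct predictions among them. Fix $j$ with $\E N_j\le\alpha T/k\le k\ell d/20$. Then $\E V_j=p\,\E N_j\le d/20$.

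A transcript consists of the learner's coins, its observations and the test point. Call it \emph{good} if $N_j\le k\ell d$, $V_j\le d$, and all its points in $\mathbb F_q$ are distinct. By Markov's inequality and the birthday bound, the transcript is good with probability at least $0.85$ under $\D_0$.

\emph{Change of measure.} Let $f$ be uniformly random, so that the values $\phi(f(\cdot))$ are uniform and $10d$-wise independent. Fix a good transcript and $u\in[\ell]$, and condition on $\phi(f(x))=u$. For a round $i$ counted by $N_j$, let $W_i$ indicate that its prediction equals $h_{j,f}(x_i)$. The likelihood ratio of $\D_{j,f}$ to $\D_0$ on this transcript is
\[
\prod_{i\text{ correct}}\ell W_i\ \prod_{i\text{ incorrect}}\frac{1-W_i/k}{1-p}.
\]
The first product equals $\ell^{V_j}$ with probability $\ell^{-V_j}$ and is zero otherwise. Condition on its being nonzero. The $N\le d/p$ variables in the second product are then $m$-wise independent with mean $1/\ell$, where $m=8d$.

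Write $e_t$ for the elementary symmetric polynomial of degree $t$. For $a\in[0,1]^N$, the Bonferroni inequalities state that
\[
\Big|\prod_i(1-a_i)-\sum_{t<m}(-1)^te_t(a)\Big|\le e_m(a).
\]
Apply this with $a_i=W_i/k$ and with $a_i=p$. For $t\le m$, both choices give $\E e_t(a)=\binom Ntp^t$. Consequently
\[
\E\prod_{i\text{ incorrect}}(1-W_i/k)\ge(1-p)^N-\frac{2d^m}{m!}\ge(1-p)^N-2(e/8)^{8d}\ge0.99(1-p)^N .
\]
The last step uses $(1-p)^N\ge e^{-2d}$, which holds because $p\le1/2$.

So the average likelihood ratio is at least $0.99$, for every good transcript and every $u$. The transcript determines the output $\hat h$, and at least half of the values of $u$ make $\hat h(x)\ne h_{j,f}(x)$. Under $\D_{j,f}$ with random $f$, this disagreement thus has probability at least $\frac12\cdot0.99\cdot0.85>0.4$. For some fixed $f$, it follows that $\hat h$ disagrees with $h_{j,f}$ on more than $1/8$ of $\mathbb F_q$ with probability at least $0.4-1/8>1/4$. By \eqref{eq:excess}, the learner fails in that case.
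\end{proof}

\section{The Complexity of Individual Classes}

\subsection{Uniform estimation}

Our algorithm estimates the accuracy of every hypothesis, as does that of Erez et al.\ (2024b). This task is the bandit counterpart of uniform convergence. Its minimax error is
\[
\mathcal E_T(\cH)=\inf\ \sup_\D\ \E\sup_{h\in\cH}|\widehat R(h)-\D(h)|,
\]
where the infimum is over all adaptive algorithms that play $T$ bandit rounds and output a function $\widehat R$ on $\cH$.

\begin{theorem}\label{thm:est}
For every class $\cH$ and every $T\ge d_N$, let
\[
\rho_T=\sqrt{\frac{d_N}T}+\sup_{k\ge1}\min\Big\{\frac1k,\ \frac{F_k}T\Big\}.
\]
Then $\Omega(\rho_T)\le\mathcal E_T(\cH)\le\rho_T\operatorname{polylog}(KT)$. The upper bound is attained by Algorithm~\ref{alg:main}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Apply Theorem~\ref{thm:main} with $\eta=1$, $\delta=1/(4T)$ and $\eps=C\rho_T\log_2^C(KT)$, for a large constant $C$. We may assume $\eps<1/2$. The integer $k$ in that theorem satisfies $1/k>\rho_T$, so the definition of $\rho_T$ forces $F_k\le T\rho_T$. Also $d_N\le T\rho_T^2$. For large $C$, the algorithm therefore uses at most $T$ rounds. After clipping its estimates to $[0,1]$, its expected error is at most $\eps+\delta$.

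\emph{Lower bound.} Maximizing the estimates gives an agnostic learner with at most twice the error. So the bound $\Omega(\sqrt{d_N/T})$ follows from the classical full-information lower bound.

For the other term, fix a spread sample $(x_i,y_i)_{i\le M}$ and an integer $j\le k$ as in the definition of $F_k$. Put $\alpha=\min\{1,wM/(2^{11}T)\}$. Draw the labels $y$ once. Let $\D_y$ return $(x_i,y_i)$ for a uniform index $i$ with probability $\alpha$, and a fixed example otherwise.

We help the algorithm by telling it which index, if any, was drawn. We also reveal $y_i$ once it has been guessed correctly or $i$ has been drawn at least $w/2$ times. Until then, we call $i$ \emph{open}. Given the history, the open labels are independent, and each is uniform on more than $w/2$ candidates. A guess at an open index thus succeeds with probability at most $2/w$. So the expected number of revealed indices is at most $2\alpha T/w+2\alpha T/w\le M/512$.

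Let $y'$ be a second draw from the posterior, independent of $y$ given the history. Choose $h_1,\dots,h_j$, as a function of $y$, to attain $\cov_j$. In expectation they cover at least $M/128-M/512$ open examples of $y$. Their expected total agreement with the open labels of $y'$ is at most $2jM/w\le M/1024$. Since $y$ and $y'$ agree on the revealed indices,
\[
\E\sum_{t\le j}\big(\D_y(h_t)-\D_{y'}(h_t)\big)\ge\alpha/256 .
\]
The pairs (history, $y$) and (history, $y'$) have the same law. By the triangle inequality, the expected estimation error is at least $\alpha/(512j)=\Omega(\min\{1/k,\ wM/(jT)\})$. Taking the supremum completes the proof.
\end{proof}

\subsection{Shattered sets do not determine the complexity of learning}

The Natarajan, graph, DS and bandit DS dimensions of a finite class are each witnessed on at most $\log_2|\cH|$ points. The difficulty of agnostic bandit learning need not be visible on any set of comparable size.

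\begin{theorem}\label{thm:local}
For every integer $k\ge2$ and $\eps=1/(16k)$, there is a class with $\log|\cH|=O(\eps^{-1}\log\eps^{-1})$ and $K=\eps^{-O(1)}$ that has the following property. For every integer $s$ with $k\le s\le\eps^{-2}$ and every set $S$ of at most $s$ instances,
\[
m_{\cH|_S}(\eps,1/4,1)\le\eps^2s\cdot\operatorname{polylog}(1/\eps)\cdot m_\cH(\eps,1/4,1).
\]
\end{theorem}

For $s=\tO(\log|\cH|)$, the ratio is $\tO(\eps)$. Consider any quantity that is preserved by restricting $\cH$ to a suitable set of this size. Every formula in $\eps$, $K$ and the dimensions above is such a quantity. It takes the same value on $\cH$ and on that restriction, so it misses the sample complexity of one of them by a factor $\widetilde\Omega(\eps^{-1/2})$.

The reason is that on a small domain, a block can be tested by examining it thoroughly at a few points. A similar gap between testing and learning appears in active property testing (Balcan et al., 2012). The precise statement is proved in Appendix~\ref{app:cubes}.

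\begin{lemma}\label{lem:cubes}
Let $\eps\in(0,1/2)$, $k\le s$ and $\ell\ge s^2/\eps^2$. Let $\mathcal U$ consist of all functions from $[s]$ to $[k]\times[\ell]$ whose values lie in a single block. Then $m_{\mathcal U}(\eps,1/4,1)=\tO(s\ell/\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Use the construction of Theorem~\ref{thm:lower} with $k$ blocks, $d=k$, and $\ell$ the least power of two that is at least $\eps^{-6}$. Then $\alpha=1$, so we can omit $x_0$. The same proof gives $m_\cH(\eps,1/4,1)=\Omega(k\ell d/\eps)=\Omega(\ell/\eps^3)$. Every restriction to at most $s$ points is a subclass of a restriction of $\mathcal U$. By Lemma~\ref{lem:cubes}, it can be learned, improperly, in $\tO(s\ell/\eps)$ rounds.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item M.-F. Balcan, E. Blais, A. Blum, L. Yang (2012). Active property testing. FOCS.
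\item S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics.
\item A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint.
\item A. Daniely, T. Helbertal (2013). The price of bandit information in multiclass online classification. COLT.
\item A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz (2011). Multiclass learnability and the ERM principle. COLT.
\item L. Devroye, L. Gy\"orfi, G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item N. Duffield, C. Lund, M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. JACM.
\item L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran (2024a). The real price of bandit information in multiclass classification. COLT.
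\item L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran (2024b). Fast rates for bandit PAC multiclass classification. NeurIPS.
\item L. Erez, T. Koren (2025). From contextual combinatorial semi-bandits to bandit list classification: improved sample complexity with sparse rewards. Preprint.
\item L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.
\item S. Garg, S. Balakrishnan, J. Z. Kolter, Z. Lipton (2021). RATT: leveraging unlabeled data to guarantee generalization. ICML.
\item S. Hanneke, Q. Meng, S. Moran, A. Shaeiri (2026a). An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952.
\item S. Hanneke, Q. Meng, S. Moran, A. Shaeiri (2026b). PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678.
\item S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang (2026c). PAC learning with multiple correct answers. arXiv:2611.05133.
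\item D. Haussler, P. Long (1995). A generalization of Sauer's lemma. J. Combin. Theory Ser. A.
\item C. Hutton, A. Melrod, H. Shao (2026). PAC learning with query feedback. arXiv:2610.24332.
\item S. Kakade, S. Shalev-Shwartz, A. Tewari (2008). Efficient bandit algorithms for online multiclass prediction. ICML.
\item P. Kothari, R. Livni (2018). Improper learning by refuting. ITCS.
\item C. Pabbaraju (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
\item A. Rakhlin, K. Sridharan (2016). BISTRO: an efficient relaxation-based method for contextual bandits. ICML.
\item S. Vadhan (2017). On learning vs.\ refutation. COLT.
\item V. Vovk, A. Gammerman, G. Shafer (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\item G. Zhang, Z. Yang, X. Wang (2026). Bandit multiclass PAC learning: structural baselines and a confidence direct sum. arXiv:2609.29694.
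\end{list}}

\appendix

\section{Proof of Lemma~\ref{lem:dims}}\label{app:fit}

We need the following form of the Sauer lemma of Hanneke et al.\ (2026a). We include the polynomial-method proof for completeness.

\begin{lemma}\label{lem:sauer}
For every integer $\ell\ge1$, the class $\cH$ has at most $\ell^s(1+sK)^{\lfloor B/\ell\rfloor}$ labelings of any $s$ points.
\end{lemma}

\begin{proof}
We may assume that the points are distinct and that $\ell<K$. Let $W\subseteq[K]^s$ be the set of labelings, and let $d=\lfloor B/\ell\rfloor$. Real functions on $W$ are spanned by monomials in $z_1,\dots,z_s$ with all exponents below $K$. Call a variable \emph{heavy} in a monomial if its exponent is at least $\ell$.

Let $Q$ be a set of $d+1$ coordinates. Since $\ell(d+1)>B$, every nonempty subset of $W|_Q$ has a vector with fewer than $\ell$ neighbors in some direction. So we can order $W|_Q$ as $v_1,v_2,\dots$, where each $v_t$ has fewer than $\ell$ later neighbors in some direction $i_t$. Consider
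\[
p_t(z)=\prod_{i\in Q\setminus\{i_t\}}\ind{z_i=v_{t,i}}\ \prod_{u}(z_{i_t}-u_{i_t}),
\]
where $u$ ranges over these neighbors, and each indicator is written as a polynomial of degree below $K$. Then $p_t$ is nonzero at $v_t$ and vanishes at all later vectors. Hence the $p_t$ span all functions on $W|_Q$.

Each $p_t$ has degree below $\ell$ in one variable. So a monomial in which all of $Q$ is heavy agrees on $W$ with a combination of monomials having fewer heavy variables. Repeating this, the monomials with at most $d$ heavy variables span all functions on $W$. There are at most $\ell^s\sum_{i\le d}\binom siK^i\le\ell^s(1+sK)^d$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dims}]
Take $S,M,w,j$ as in the definition of $F_k$. Put
\[
\ell=\lfloor w/(2^{11}j)\rfloor\ge1,\qquad d=\min\{\lfloor B/\ell\rfloor,\,2d_N\},\qquad t=\lceil M/256\rceil .
\]
Since $\cov_j(S)\le M$ and $\E\cov_j(S)\ge M/128$, we have $\Pr[\cov_j(S)\ge t]\ge1/256$.

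If $\cov_j(S)\ge t$, then some $t$ indices can be split into $j$ groups, each contained in a hypothesis. By Lemma~\ref{lem:sauer} and \eqref{eq:nat}, a fixed group of size $s$ is contained in a hypothesis with probability at most $(\ell/w)^s(1+MK)^d$. Disjoint groups are independent. A union bound gives
\[
\frac1{256}\le\binom Mt\Big(\frac{j\ell}w\Big)^t(1+MK)^{jd}\le\Big(\frac e8\Big)^t(1+MK)^{jd}\le e^{-t}(1+MK)^{jd}.
\]
Thus $M\le256(jd\ln(1+MK)+6)$, which implies $M/j=O((d+1)\log(2kKd_N))$.

It remains to bound $w(d+1)$. First, $w\le K$ gives $w(d+1)\le3Kd_N$. Second, $\ell\ge w/(2^{12}j)$ gives $wd\le2^{12}kB$. A covered example has $y_i\in\cH(x_i)$, so $M/128\le M(B+1)/w$, that is, $w\le128(B+1)$. Hence $w(d+1)=O(kB)$ as well.
\end{proof}

\section{Proof of Lemma~\ref{lem:cubes}}\label{app:cubes}

The proof uses threshold sampling (see Duffield et al., 2007). Let $\Lambda=\ln(k\ell s/\eps)$ and $\tau=\eps/(Cs\Lambda)$, for a large constant $C$. The logarithmic factors below are chosen so that, by Chernoff and union bounds, all the stated events hold together with probability at least $3/4$.

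\paragraph{Estimating a label.} Reserve for each label $y$ an independent batch of $\tO(1/\tau^2)$ rounds in which $y$ is always predicted. These batches give estimates $\widehat D(x,y)\ge0$ within $\tau/2$ of $\D(\{(x,y)\})$, for all $x$ and $y$. We regard the table $\widehat D$ as fixed in advance. The learner actually plays the batch of $y$ only when it first needs that part of the table. Let $c(x,j)$ be the maximum of $\widehat D(x,y)$ over $y$ in block $j$.

\paragraph{Scans.} A \emph{scan} is specified by a distribution $p(\cdot\mid x)$ over blocks for each $x$. For $\tO(\ell/\tau)$ rounds, it draws a block from $p(\cdot\mid x)$ and predicts a uniform label in that block. A label is \emph{found} if it is predicted correctly. The batches of the found labels are played after the scan.

Let $H_k=\sum_{i\le k}1/i$. Suppose that $c(x,j)\ge i\tau$ and $p(j\mid x)\ge1/(iH_k)$ for some integer $i\ge1$. Then each round finds a fixed label attaining $c(x,j)$ with probability at least $\tau/(2\ell H_k)$, so the scan finds it.

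Each round is correct with probability at most $1/\ell$, so a scan finds $\tO(1/\tau)$ labels. Including their batches, it costs $\tO(\ell/\tau+1/\tau^3)=\tO(s\ell/\eps)$ rounds.

\paragraph{Improving a classifier.} Start with any constant classifier $g$, and play the batch of its label. For the current $g$, define
\[
v(x,j)=\max\{0,\ c(x,j)-\widehat D(x,g(x))\},\qquad G_j=\sum_xv(x,j),
\]
and let $\Delta=\max_j\sum_xc(x,j)-\sum_x\widehat D(x,g(x))$. Then $\Delta\le\max_jG_j$.

Independently for each $x$, assign the blocks a uniformly random ranking $i(x,j)\in[k]$. Scan with $p(j\mid x)=1/(i(x,j)H_k)$. Computing $v(x,j)$ from found labels alone never overestimates it, and is exact whenever $v(x,j)\ge i(x,j)\tau$. The learner can therefore compute
\[
\widehat G_j=\sum_{x:\ v(x,j)\ge i(x,j)\tau}\frac{v(x,j)}{\min\{1,\lfloor v(x,j)/\tau\rfloor/k\}} .
\]
Each denominator is the probability, over the ranking, that its term is included. Only the points with $v(x,j)<\tau$ are never included, so the mean of $\widehat G_j$ lies in $[G_j-s\tau,\,G_j]$. The contributions of different $x$ are independent, and each is either constant or confined to $[0,2k\tau]$. By Chernoff's bound and $k\le s$,
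\[
|\widehat G_j-G_j|\le G_j/4+O(s\tau\Lambda)\le G_j/4+\eps/40\qquad\text{for all }j .
\]
Hence a block $\hat\jmath$ maximizing $\widehat G_j$ has $G_{\hat\jmath}\ge\frac35\Delta-\eps/25$.

Scan again, with $p(\cdot\mid x)$ concentrated on $\hat\jmath$. At each $x$, replace $g(x)$ by the found label with the largest $\widehat D(x,\cdot)$, if that is an improvement. This increases $\sum_x\widehat D(x,g(x))$ by at least $G_{\hat\jmath}-s\tau$. The new value of $\Delta$ is therefore at most $\frac25\Delta+\eps/10$.

Initially $\Delta\le2$, so $O(\log(1/\eps))$ repetitions bring $\Delta$ below $\eps/2$. The excess error of $g$ over $\mathcal U$ is then at most $\Delta+s\tau\le\eps$. The total number of rounds is $\tO(s\ell/\eps)$. \qed

\end{document}
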